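\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title{Polynomial-Time Solution of Overdetermined Interval Systems of Linear
Algebraic Equations with Random Measurement Errors, without the One-Orthant
Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Interval systems with random measurement errors}
\institute{}
\maketitle

\begin{abstract}
Finding a solution of an interval system of linear algebraic equations (ISLAE)
is NP-hard, even when all the radii are equal. We consider systems obtained by
measuring an exact consistent system, with independent centered errors in each
row of the matrix. Their complexity is shown to be governed by the $H$-rank $h$
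of the radius matrix: the order of its largest $H$-submatrix, which never
exceeds its rank. For $m$ equations, $(8m/\delta)^{O(h)}$ randomly chosen convex
polyhedra, all lying inside the solution set, cover the true coefficient vector
with probability at least $1-\delta$. No condition is placed on the exact matrix,
the true coefficients, or the size of the errors. For radii of rank one and
symmetric errors, $4m/\delta$ polyhedra suffice in every dimension. Thus, for
bounded $h$, linear programming gives in polynomial time an exact solution of the
ISLAE, confidence intervals no wider than the interval hull, and the signs of
all significant coefficients. The exponent $O(h)$ is optimal under the
randomized exponential time hypothesis. For every explicit family of
sufficiently overdetermined radius matrices with polynomially large $H$-rank,
the problem remains intractable even with uniform errors, unless
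$\mathrm{NP}=\mathrm{RP}$.

\keywords{Interval systems of linear algebraic equations \and Errors in
variables \and Semi-random complexity \and $H$-matrices \and Significance of
coefficients.}
\end{abstract}

\section{Introduction}

Fitting a linear model to $m$ experiments, in which the $n$ regressors and the
response are measured with bounded errors, leads to the ISLAE
\begin{equation}\label{islae}
Ax=b,\qquad |A-A_c|\leqslant A_r,\qquad |b-b_c|\leqslant b_r .
\end{equation}
Here $A_c\in\mathbb R^{m\times n}$ and $b_c\in\mathbb R^m$ are the measurements,
and $A_r=(a^r_{ij})\geqslant0$ and $b_r\geqslant0$ are the radii. Absolute values
and inequalities are entrywise. The \emph{joined set of solutions} $\X$ consists
of all $x$ that satisfy \eqref{islae} for some $A$ and $b$.

\begin{theorem}[Oettli and Prager \cite{OP}]\label{TOP}
$\X=\{x:\ |A_cx-b_c|\leqslant A_r|x|+b_r\}$.
\end{theorem}

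For $s\in\{\pm1\}^n$ and $S=\diag(s)$, consider the convex polyhedron
\begin{equation}\label{Xs}
\X_s=\{x:\ |A_cx-b_c|\leqslant A_rSx+b_r\}.
\end{equation}
Since $Sx\leqslant|x|$, with equality for a suitable $s$, the set $\X$ is the
union of these $2^n$ polyhedra. Deciding whether it is nonempty is NP-hard, even
for equal radii; see \cite{HHC,HC,KK}.

Erokhin, Kakaev, Kadochnikov and Sotnikov \cite{EKKS} (see also \cite{EKS})
single out this hardness as the obstacle to using ISLAE in data analysis. They
observe that systems coming from real experiments tend to be easy, and they give
conditions under which $\X=\X_s$ lies strictly inside one orthant, $s$ being the
sign vector of the least squares solution. The conditions require
$\sigma_{\min}(A_c)>\sigma_{\max}(A_r)$ and coefficients well separated from
zero. They necessarily fail if even one true coefficient vanishes.

We show that measured systems are easy for a different reason, which needs none
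of these conditions. Our only assumption on the data is the following.

\begin{description}
\item[(M)] The matrix $A_r$ and the unknown vector $x_0$ are not random. There is
an exact system $A_0x_0=b_0$ with $|A_c-A_0|\leqslant A_r$ and
$|b_c-b_0|\leqslant b_r$. Within each row, the entries of $\Delta=A_c-A_0$ are
independent and have mean zero.
\end{description}

The error distributions are unknown and may all differ. Different rows may be
dependent, and the errors in $b$ are arbitrary. The matrix $A_0$ is also
arbitrary: it may be rank deficient, or random and dependent on $\Delta$.

The method is to draw $s$ in \eqref{Xs} at random. The chance of guessing the
orthant of $x_0$ is only $2^{-n}$. But $\X_s$ is not confined to an orthant, and
it contains $x_0$ as soon as $|\Delta x_0|\leqslant A_rSx_0$. So the random signs
only have to outweigh the random errors. How often they do so in all rows at
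once depends on the following parameter.

\begin{definition}\label{Hrank}
The \emph{$H$-rank} $h(R)$ of a nonnegative matrix $R=(r_{ij})$ is the largest
$k\geqslant0$ for which there are distinct rows $i_1,\dots,i_k$, distinct columns
$j_1,\dots,j_k$ and positive numbers $c_1,\dots,c_k$ with
\[
r_{i_aj_a}c_a>\sum_{b\ne a}r_{i_aj_b}c_b,\qquad a=1,\dots,k .
\]
We call such a choice of rows, columns and numbers an \emph{$H$-submatrix}.
\end{definition}

The $H$-rank is at most the rank. If each regressor has its own error bound,
possibly multiplied by a factor depending on the experiment, then
$h(A_r)\leqslant1$. This case includes the kinetic example of \cite{EKKS}, and it
is already NP-hard in the worst case.

Theorem~\ref{main} proves that polynomially many sign vectors suffice whenever
$h(A_r)$ is bounded. Theorem~\ref{est} derives error bounds and a significance
test. Theorems~\ref{exponent} and~\ref{every} show that the exponent has the
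right order and that the $H$-rank is the right parameter.

Earlier exact methods for this regression problem examine all the orthants
\cite{Cerone,HC}, also when the errors are random \cite{HCA}. Interval problems
were known to be typically easy for sufficiently narrow intervals \cite{LK}, and
for the sample variance of random interval data \cite{CRS}. The convex estimators
of \cite{BRT} bound the coefficient error under conditions on the design. We know
of no earlier polynomial-time guarantee for \eqref{islae} that allows an
arbitrary design, arbitrary coefficients and an arbitrary error level.

Several ideas are borrowed. Khot and Naor \cite{KN} use random sign vectors to
approximate the $\ell_1$-diameter of a convex body. Artificial copies of the
noise are used to generate candidate sets in the repro samples method
\cite{XW}. For a single row, Lemma~\ref{dom} is close to Montgomery-Smith's
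estimate for Rademacher sums \cite{MS}. Lemma~\ref{extract} is a standard
sampling and deletion argument; compare the treatment of heavy coordinates in
\cite{CWW}. The main new step is the fixed point of Lemma~\ref{fixed}, which
handles all rows at once with no enlargement of the radii.

\section{Spade-work}

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $v_i$ is the $i$th row of
a matrix $V=(v_{ij})$. We use two classical inequalities.

\begin{theorem}\label{classical}
\begin{enumerate}
\item \emph{(Hoeffding \cite{Hoe}.)} Let $Z$ be a sum of independent variables
with values in intervals of lengths $d_k$. For $t>0$, each of
$\PP(Z-\EE Z\geqslant t)$ and $\PP(Z-\EE Z\leqslant-t)$ is at most
$\exp(-2t^2/\sum d_k^2)$.
\item \emph{(Contraction principle \cite[Theorem 4.4]{LT}.)} Let $s$ be uniform on
$\{\pm1\}^n$, $v\in\mathbb R^n$ and $|\alpha_j|\leqslant1$. For $t\geqslant0$,
\[
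\PP\Bigl(\Bigl|\sum_j\alpha_jv_js_j\Bigr|>t\Bigr)\leqslant
2\,\PP\Bigl(\Bigl|\sum_jv_js_j\Bigr|>t\Bigr).
\]
\end{enumerate}
\end{theorem}

The first lemma produces $H$-submatrices.

\begin{lemma}\label{extract}
Let $V\geqslant0$, $L\geqslant1$ and $0<\eta\leqslant1$. Suppose each column $j$
of a set $J$ has a weight $p_j\in[0,1]$ and a row $i(j)$ with $v_{i(j),j}>0$, and
that
\[
\sum_{k\in J\setminus\{j\}}p_k\min\Bigl\{1,\frac{v_{i(j),k}}{v_{i(j),j}}\Bigr\}
\leqslant L,\qquad j\in J .
\]
Then there is $J'\subseteq J$ with $|J'|\geqslant\frac{\eta}{4L}\sum_{j\in J}p_j$
such that the rows $i(j)$, $j\in J'$, are distinct and
\begin{equation}\label{etadom}
\sum_{k\in J'\setminus\{j\}}v_{i(j),k}<\eta\,v_{i(j),j},\qquad j\in J'.
\end{equation}
For rational data, $J'$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $\chi_j\in\{0,1\}$ be independent with $\EE\chi_j=\eta p_j/(2L)$. Put
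\[
D_j=\sum_{k\in J\setminus\{j\}}\chi_k
\min\Bigl\{1,\frac{v_{i(j),k}}{v_{i(j),j}}\Bigr\},\qquad
\Phi=\sum_{j\in J}\chi_j\Bigl(1-\frac{D_j}{\eta}\Bigr).
\]
The variable $D_j$ is independent of $\chi_j$, and $\EE D_j\leqslant\eta/2$.
Hence $\EE\Phi\geqslant\frac{\eta}{4L}\sum p_j$. Fix an outcome with
$\Phi\geqslant\EE\Phi$. Since $\Phi$ is a quadratic polynomial, such an outcome
can be found by the method of conditional expectations.

Let $J'=\{j:\chi_j=1,\ D_j<\eta\}$, so that $|J'|\geqslant\Phi$. For $j\in J'$,
every minimum contributing to $D_j$ is less than $1$ and therefore equals the
ratio. This gives \eqref{etadom}. If two columns $j,k\in J'$ had the same row
$i$, then \eqref{etadom} would give $v_{ik}<v_{ij}<v_{ik}$. \qed
\end{proof}

\begin{lemma}\label{props}
Let $R,R'\geqslant0$.
\begin{enumerate}
\item $h(R)\leqslant\rank R$, and $h(RD)\leqslant h(R)$ for every nonnegative
diagonal $D$.
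\item If $R'\leqslant R\leqslant\kappa R'$ with $\kappa\geqslant1$, then
$h(R)\leqslant4\kappa\,h(R')$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A strictly diagonally dominant matrix is nonsingular. An $H$-submatrix of $RD$
uses only columns on which $D$ is positive, and $D$ can be absorbed into the
numbers $c_a$.

2. Take an $H$-submatrix of $R$ of order $h(R)$ and scale its columns by the
$c_a$. Apply Lemma~\ref{extract} with $p_j=L=1$ and $\eta=1/\kappa$. By
\eqref{etadom}, the selected rows and columns, with the same scaling, form an
$H$-submatrix of $R'$. Its order is at least $h(R)/(4\kappa)$. \qed
\end{proof}

Thus radii within a constant factor of a nonnegative matrix of bounded rank have
bounded $H$-rank, although their own rank may be $n$.

The next lemma constructs one vector of biases $u$ that serves every row of $V$
and has small norm.

\begin{lemma}\label{fixed}
Let $V\geqslant0$ have no zero column, and let $L\geqslant1$. There is
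$u\in(0,1]^n$ with $\|u\|^2\leqslant4L\,h(V)$ such that each row $i$ has one of
the following properties:
\begin{enumerate}
\item[(a)] $u_j=1$ whenever $v_{ij}>0$;
\item[(b)] $\theta_i=\max\{v_{ij}/u_j:\ u_j<1\}$ is positive, and
$\sum_ku_k\min\{u_k,v_{ik}/\theta_i\}\geqslant L$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the cube $[0,1]^n$ define the continuous functions
\begin{equation}\label{gj}
g_j(u)=\min_{i:\,v_{ij}>0}\ \sum_{k=1}^n
u_k\min\Bigl\{u_k,\frac{u_jv_{ik}}{v_{ij}}\Bigr\}.
\end{equation}
Consider the map whose $j$th coordinate is the point of $[0,1]$ nearest to
$u_j+L-g_j(u)$. By Brouwer's theorem it has a fixed point $u$. If $u_j=0$, then
$g_j(u)=0$ and the $j$th coordinate of the image is $1$, a contradiction. Hence
$u>0$, and the fixed point equation gives
\begin{equation}\label{equil}
g_j(u)\leqslant L\ \text{ for all }j,\qquad g_j(u)=L\ \text{ if }u_j<1 .
\end{equation}

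Let $i(j)$ attain the minimum in \eqref{gj}, and put $v'_{ik}=v_{ik}/u_k$. The
inequality in \eqref{equil} becomes
\[
\sum_ku_k^2\min\Bigl\{1,\frac{v'_{i(j),k}}{v'_{i(j),j}}\Bigr\}\leqslant L .
\]
Lemma~\ref{extract} with $p_k=u_k^2$ and $\eta=1$ gives
$\|u\|^2/(4L)\leqslant h(V')\leqslant h(V)$.

Suppose that row $i$ does not satisfy (a). Then $\theta_i>0$, and
$\theta_i=v_{ij}/u_j$ for some $j$ with $u_j<1$ and $v_{ij}>0$. The sum in (b) is
one of the sums minimized in \eqref{gj}, so it is at least $g_j(u)=L$. \qed
\end{proof}

\begin{lemma}\label{dom}
Let $V\geqslant0$ be an $m\times n$ matrix and $0<\delta<1$. Let the variables
$\xi_{ij}\in[-1,1]$ have mean zero and be independent within each row $\xi_i$.
With probability at least $1-\delta/2$, the set
\[
\mathcal G(\xi)=\bigl\{\sigma\in\{\pm1\}^n:\
|\langle v_i,\xi_i\rangle|\leqslant\langle v_i,\sigma\rangle
\text{ for all }i\bigr\}
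\]
satisfies
$2^{-n}|\mathcal G(\xi)|\geqslant\frac14\bigl(\frac{\delta}{8m}\bigr)^{16h(V)}$.
\end{lemma}

\begin{proof}
The case $V=0$ is trivial, and zero columns may be deleted. Take $u$ from
Lemma~\ref{fixed} with $L=4\ln(8m/\delta)$. Let $\sigma_j\in\{\pm1\}$ be
independent of each other and of $\xi$, with $\EE\sigma_j=u_j$. We claim that
\begin{equation}\label{onerow}
\PP\bigl(\langle v_i,\sigma-\xi_i\rangle<0\bigr)\leqslant e^{-L/4}
=\frac{\delta}{8m}.
\end{equation}

In case (a), $\sigma_j=1\geqslant\xi_{ij}$ on the support of $v_i$, and the
probability is zero.

In case (b), put $w_k=\min\{u_k,v_{ik}/\theta_i\}$. If $u_k<1$, then
$w_k=v_{ik}/\theta_i$ by the definition of $\theta_i$. If $u_k=1$, then
$w_k\leqslant v_{ik}/\theta_i$ and $\sigma_k-\xi_{ik}\geqslant0$. Consequently
\[
\langle v_i,\sigma-\xi_i\rangle\geqslant\theta_i\langle w,\sigma-\xi_i\rangle .
\]
The variable $\langle w,\sigma-\xi_i\rangle$ has mean
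$\mu=\langle w,u\rangle\geqslant L$, and $\|w\|^2\leqslant\mu$ because
$0\leqslant w\leqslant u$. It is a sum of $2n$ independent terms whose squared
ranges add up to at most $8\|w\|^2$. By Hoeffding's inequality it is negative
with probability at most $\exp(-\mu^2/(4\|w\|^2))\leqslant e^{-L/4}$. This proves
\eqref{onerow}.

The same bound holds for $-\xi_i$. Hence
$\PP(\sigma\notin\mathcal G(\xi))\leqslant\delta/4$. By Markov's inequality, with
probability at least $1-\delta/2$ over $\xi$ we have
$\PP(\sigma\in\mathcal G(\xi)\mid\xi)\geqslant1/2$.

The law of $\sigma$ has density $\prod_j(1+u_j\sigma_j)$ with respect to the
uniform law. The second moment of this density is
$\prod_j(1+u_j^2)\leqslant e^{\|u\|^2}$. For such $\xi$, the Cauchy--Schwarz
inequality gives
\[
\tfrac14\leqslant2^{-n}|\mathcal G(\xi)|\,e^{\|u\|^2}
\leqslant2^{-n}|\mathcal G(\xi)|\,e^{4Lh(V)},
\]
which is the required bound. \qed
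\end{proof}

The last two lemmas are needed only in Section~\ref{lower}. In the NP-complete
problem NAE-3SAT \cite{Schaefer}, a clause of three literals is satisfied when
their values are not all equal. Truth values are written as $\pm1$.

\begin{lemma}\label{gadget}
From a NAE-3SAT formula with $\ell$ clauses and an integer $T\geqslant3$, one can
construct in time polynomial in $\ell$ and $T$ pairs $(f_a,g_a)$, $a=1,\dots,K$,
of affine functions of $y\in\mathbb R^D$, with $D\leqslant K\leqslant6\ell T$ and
the following properties. Here $\mu=\max\{1,\|y\|_\infty\}$ and
$\gamma=1/(8T^3)$.
\begin{enumerate}
\item $|g_a(y)|\leqslant2\mu$ for all $a$ and $y$.
\item If the formula is satisfiable, there is an integer vector $y^*$ such that
all ratios $f_a(y^*)/g_a(y^*)$ are defined, lie in $[-1,1]$, and are integer
multiples of $1/(2T)!$.
\item If $|f_a(y)|\leqslant T|g_a(y)|+\gamma\mu$ for all $a$, then a satisfying
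assignment can be read from the signs of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each of the at most $3\ell$ Boolean variables, take a coordinate $y_j$ and the
pairs $(y_j,1)$ and $(1,y_j)$. For each clause take two more coordinates
$p_1,p_2$, and put $p_3=-p_1-p_2$. Let $q_1,q_2,q_3$ be its literals, each of the
form $\pm y_j$. Add the pairs
\[
\Bigl(p_t-q_t,\ q_t+\frac lT(p_t-q_t)\Bigr),\qquad t=1,2,3,\quad l=0,\dots,T .
\]
The bounds on $D$ and $K$, and property 1, are immediate.

Given a satisfying assignment, each clause has two equal literals and one
opposite literal. Put $p_t=q_t$ for the former and $p_t=2q_t$ for the latter, so
that $p_1+p_2+p_3=0$. All ratios are then $0$, $\pm1$ or $T/(T+l)$. This proves
property 2.

Under the hypothesis of property 3, the pairs $(y_j,1)$ give
$|y_j|\leqslant T+\gamma\mu$. The pairs with $l=0$ give
$|p_t|\leqslant(T+1)|q_t|+\gamma\mu$. Thus
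$\mu\leqslant T(T+1)+(T+2)\gamma\mu$, which implies $\mu\leqslant2T^2$ and
$\gamma\mu\leqslant1/(4T)$. The pairs $(1,y_j)$ now give $|y_j|>1/(2T)$.

Suppose $p_tq_t\leqslant0$. Then the segment from $q_t$ to $p_t$ contains zero, so
for some $l$ the second function of the pair has absolute value at most
$|p_t-q_t|/(2T)$. Hence $|p_t-q_t|\leqslant\frac12|p_t-q_t|+1/(4T)$. It follows
that $|q_t|\leqslant|p_t-q_t|\leqslant1/(2T)$, a contradiction. So each $p_t$ has
the sign of $q_t$. Since $p_1+p_2+p_3=0$, these signs are not all equal. \qed
\end{proof}

For positive integers $G$ and $c$, let $\Gamma_G(c)$ be the set of integer
multiples of $1/G$ in $[-c,c]$. Two uniform errors on this grid can conceal a
small shift $\rho$.

\begin{lemma}\label{hide}
Let the positive integer $\tau$ divide $G$. There is an efficiently samplable law
$Q$ on pairs $(\tilde\alpha,\tilde\beta)$ with $|\tilde\alpha|\leqslant\tau^2+1$
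and $|\tilde\alpha+\tilde\beta|\leqslant3$, depending only on $\tau$ and $G$, with
the following property. Let $\rho\in\Gamma_G(1)$ and $|\rho|\leqslant1/\tau$. Let
$\alpha,\xi,\xi'$ be independent and uniform on $\Gamma_G(\tau^2)$, $\Gamma_G(1)$,
$\Gamma_G(1)$, and let $P$ be the law of $(\alpha+\xi,\ \rho-\alpha+\xi')$. Then
the support of $P$ lies in that of $Q$, and
\[
\sum_\omega\frac{P(\omega)^2}{Q(\omega)}\leqslant\exp(13\tau^{-3/2}).
\]
\end{lemma}

\begin{proof}
Put $J=2G+1$, $d=G/\tau$ and $B=J+d$. We use the coordinates $\tilde\alpha$ and
$t=G(\tilde\alpha+\tilde\beta)$. Under $Q$ they are independent, $\tilde\alpha$ is
uniform on $\Gamma_G(\tau^2+1)$, and $t$ is the difference of two independent
uniform elements of $\{1,\dots,B\}$. In particular $|t|\leqslant B-1\leqslant3G$.

The marginal laws of $t$ are $P(t)=F_t/J^2$ and $Q(t)=H_t/B^2$, where
\[
F_t=(J-|t-G\rho|)_+,\qquad H_t=(B-|t|)_+ .
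\]
Conditioning on $\xi$ and $\xi'$ shows that
\[
P(\tilde\alpha,t)\leqslant\frac{P(t)}{2\tau^2G+1}
\leqslant(1+\tau^{-2})\,Q(\tilde\alpha)P(t),\qquad
\tilde\alpha\in\Gamma_G(\tau^2+1).
\]
So the sum in the lemma is at most $(1+\tau^{-2})\sum_tP(t)^2/Q(t)$.

Since $|G\rho|\leqslant d$, the numbers $W_t=H_t-F_t$ satisfy
$0\leqslant W_t\leqslant\min\{2d,H_t\}$. This gives the inclusion of supports, and
also $W_t^2\leqslant(2d)^{3/2}H_t^{1/2}$. Summing over $|t|<B$, we have
$\sum H_t=B^2$, $\sum W_t=B^2-J^2$ and $\sum H_t^{-1/2}\leqslant4\sqrt B$.
Therefore
\[
\sum_t\frac{P(t)^2}{Q(t)}
=\frac{B^2}{J^4}\Bigl(2J^2-B^2+\sum_t\frac{W_t^2}{H_t}\Bigr)
\leqslant1+\frac{4(2d)^{3/2}B^{5/2}}{J^4}\leqslant1+12\tau^{-3/2}.
\]
Here we used $B^2(2J^2-B^2)\leqslant J^4$, $2d\leqslant J/\tau$ and
$B\leqslant3J/2$. Multiplying by $1+\tau^{-2}$ completes the proof. \qed
\end{proof}

\section{Main result}

Draw $s^1,\dots,s^N$ uniformly from $\{\pm1\}^n$, independently of each other and
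of the data, and put
\[
\C=\X_{s^1}\cup\dots\cup\X_{s^N}.
\]
Probabilities below refer to both the errors and these signs. Statements about
running time concern rational data.

\begin{theorem}\label{main}
Suppose that (M) holds and $0<\delta<1$.
\begin{enumerate}
\item $\C\subseteq\X$. A point of $\C$, if there is one, is found by solving at
most $N$ systems of $2m$ linear inequalities in $n$ unknowns.
\item $\PP(x_0\in\C)\geqslant1-\delta$ provided that
\begin{equation}\label{N}
N\geqslant4\Bigl(\frac{8m}{\delta}\Bigr)^{16h(A_r)}\ln\frac2\delta .
\end{equation}
\item If $\rank A_r\leqslant1$ and every entry of $\Delta$ is symmetrically
distributed, then $N\geqslant4m/\delta$ suffices for the same conclusion.
\end{enumerate}
In particular, if $h(A_r)$ is bounded, a solution of \eqref{islae} is found with
probability at least $1-\delta$ in time polynomial in the input size and
$1/\delta$.
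\end{theorem}

\begin{proof}
1. We have $\X_s\subseteq\X$ by Theorem~\ref{TOP}. Each $\X_s$ is given by $2m$
linear inequalities, which can be solved in polynomial time \cite{Schrijver}.

2. Since $A_cx_0-b_c=\Delta x_0+(b_0-b_c)$, we have
\begin{equation}\label{suff}
|\Delta x_0|\leqslant A_rSx_0\quad\Longrightarrow\quad x_0\in\X_s .
\end{equation}
Write $x_{0j}=\epsilon_j|x_{0j}|$ with $\epsilon_j=\pm1$, and put
$V=A_r\diag(|x_0|)$. Let $\xi_{ij}=\epsilon_j\Delta_{ij}/a^r_{ij}$, with
$\xi_{ij}=0$ if $a^r_{ij}=0$, and let $\sigma_j=\epsilon_js_j$. Then
\[
(\Delta x_0)_i=\langle v_i,\xi_i\rangle,\qquad
(A_rSx_0)_i=\langle v_i,\sigma\rangle .
\]
Thus the hypothesis of \eqref{suff} says that $\sigma\in\mathcal G(\xi)$. The
vectors $\sigma^1,\dots,\sigma^N$ corresponding to $s^1,\dots,s^N$ are independent
and uniform, and $h(V)\leqslant h(A_r)$ by Lemma~\ref{props}.

By Lemma~\ref{dom}, outside an event of probability at most $\delta/2$, the set
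$\mathcal G(\xi)$ has uniform measure at least
$\pi=\frac14(\delta/(8m))^{16h(A_r)}$. Given such $\xi$, all $N$ vectors miss it
with probability at most $e^{-\pi N}\leqslant\delta/2$.

3. Now $v_i=p_iv$ for some numbers $p_i\geqslant0$ and a vector $v\geqslant0$. Put
$Y_i=|\langle v,\xi_i\rangle|$ and $Z_k=\langle v,\sigma^k\rangle$, and let $Z_0$
be a further independent copy of $Z_1$. By \eqref{suff}, $x_0\in\C$ whenever
$\max_iY_i\leqslant\max_{k\geqslant1}Z_k$.

By symmetry and independence, $\xi_i$ has the law of $(|\xi_{ij}|s_j)_j$, where $s$
is uniform and independent of $\xi_i$. Conditioning on the $|\xi_{ij}|$ and
applying the contraction principle gives
\[
\PP(Y_i>t)\leqslant4\,\PP(Z_0>t)
\]
for $t\geqslant0$. For $t<0$ this is trivial, since $\PP(Z_0>t)\geqslant1/2$.
Condition on $Z_1,\dots,Z_N$ and take $t$ to be their maximum. We obtain
\[
\PP\bigl(Y_i>\max_{k\geqslant1}Z_k\bigr)
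\leqslant4\,\PP\bigl(Z_0>\max_{k\geqslant1}Z_k\bigr)\leqslant\frac4{N+1},
\]
because $Z_0,\dots,Z_N$ are exchangeable. A union bound over the $m$ rows finishes
the proof. \qed
\end{proof}

The number $N$ does not depend on $n$, $A_0$ or $x_0$. There is no need to compute
$h(A_r)$: any upper bound, such as $\rank A_r$, may be used in \eqref{N}. To find
a single solution, one simply draws sign vectors until $\X_s$ is nonempty.

\section{Estimation of the error of the solutions found and significance of the
coefficients}

The set $\C$ can replace $\X$ when drawing conclusions about $x_0$. Let
$\underline x_j$ and $\overline x_j$ be the infimum and supremum of $x_j$ over
$\C$. They are computed by $2nN$ linear programs. If $\C\neq\emptyset$, declare
the $j$th coefficient positive when $\underline x_j>0$, and negative when
$\overline x_j<0$.

\begin{theorem}\label{est}
Under the hypotheses of part 2 or part 3 of Theorem~\ref{main}, the following
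statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item For every $j$,
$\ \inf_{\X}x_j\leqslant\underline x_j\leqslant x_{0j}\leqslant\overline x_j
\leqslant\sup_{\X}x_j$.
\item Every declared sign is the sign of the true coefficient. A sign is declared
for every coefficient that has a constant nonzero sign on $\X$.
\item If $\X$ lies in an open orthant, the declared signs form a vector $s$ with
$\X=\X_s$.
\end{enumerate}
Moreover, let $c_r$ be the largest Euclidean norm of a column of $A_r$, and put
$\lambda=\sqrt{2\ln(m(N+2)/\delta)}$. With probability at least $1-\delta$, if
$\sigma_{\min}(A_c)>\sigma_{\max}(A_r)$, then all $x\in\C$ satisfy
\begin{equation}\label{error}
\|x-x_0\|\leqslant
\frac{2\,(\lambda c_r\|x_0\|+\|b_r\|)}{\sigma_{\min}(A_c)-\sigma_{\max}(A_r)} .
\end{equation}
\end{theorem}

\begin{proof}
Consider the event $x_0\in\C\subseteq\X$. It gives statement 1 and the
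correctness of the declared signs. If $x_j>0$ on $\X$, then $x_j$ attains a
positive minimum on each nonempty polyhedron $\X_{s^k}$, so $\underline x_j>0$.
The negative case is the same. If $\X$ lies in the orthant of $s$, then $|x|=Sx$
on $\X$, and hence $\X=\X_s$.

For \eqref{error}, let $V$ be as in the preceding proof and put $\nu_i=\|v_i\|$.
Then $\|\nu\|\leqslant c_r\|x_0\|$. By Hoeffding's inequality, the bounds
\[
|\Delta x_0|\leqslant\lambda\nu,\qquad
A_r\diag(s^k)x_0\leqslant\lambda\nu\quad(k=1,\dots,N)
\]
all hold except with probability at most $m(N+2)e^{-\lambda^2/2}=\delta$. When
they hold, every $x\in\X_{s^k}$ satisfies
\[
|A_c(x-x_0)|\leqslant|A_cx-b_c|+|A_cx_0-b_c|
\leqslant A_r|x-x_0|+2\lambda\nu+2b_r .
\]
Taking Euclidean norms gives \eqref{error}. \qed
\end{proof}

Since $\C\subseteq\X$, every error bound or convergence theorem for $\X$,
including that of \cite{EKKS}, also applies to $\C$. For the whole of $\X$, the
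last computation gives \eqref{error} with $\sigma_{\max}(A_r)$ in place of
$\lambda c_r$. For equal radii $\sigma_{\max}(A_r)=\sqrt n\,c_r$, so passing to
$\C$ replaces a factor $\sqrt n$ by $\lambda=O(\sqrt{\ln(2m/\delta)})$.

\section{Lower bounds on the complexity of finding a solution}\label{lower}

Say that a randomized algorithm \emph{solves} a class of data distributions if,
for each distribution in the class, it outputs a point of $\X$ with probability
at least $1/2$. The randomized exponential time hypothesis (rETH), combined with
the sparsification lemma, gives a constant $c>0$ such that no bounded-error
algorithm decides 3SAT with $\ell$ clauses in time $O(2^{c\ell})$
\cite{IPZ,DHMTW}. The standard linear-size reduction gives the same statement for
NAE-3SAT, with another constant.

In both reductions below, the exact system depends on a satisfying assignment,
but the measurements can be imitated without knowing it. We stop the algorithm at
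its time bound and check the assignment obtained. An unsatisfiable formula is
therefore never accepted.

The first theorem shows that the exponent in \eqref{N} is optimal up to a
constant factor, among all algorithms.

\begin{theorem}\label{exponent}
Assume rETH. There is $c_1>0$ such that, for every fixed $h\geqslant1/c_1$, no
algorithm solves the distributions satisfying (M) with $h(A_r)=\rank A_r=h$ in
time $O(I^{c_1h})$, where $I$ is the input size. This holds even when $A_0$ is not
random and all entries of $\Delta$ are independent.
\end{theorem}

\begin{proof}
Take a 3SAT formula with $\ell$ clauses. Pad it to $n=hk$ variables, where
$k=\lceil3\ell/h\rceil$, and split the variables into $h$ blocks of size $k$. Put
$M=2^k(k+h+3)$ and $\varepsilon=1/(4nM)$. Suppose that $x_0\in\{\pm1\}^n$
satisfies the formula. The system has three kinds of rows.
\begin{itemize}
\item For each $j$ there is a row with exact left side $x_j$ and right side
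$[-1,1]$.
\item For each clause there is a row whose exact left side is the sum of its
three literals, with right side $[-1,3]$.
\item For each block $B$ there are $M$ measurements of the equation
$\sum_{j\in B}\varepsilon x_{0j}x_j=\varepsilon k$. The right side and the zero
entries are exact. Each entry $\varepsilon x_{0j}$ is measured independently as
$\pm1$, with mean $\varepsilon x_{0j}$, and is given radius $1+\varepsilon$.
\end{itemize}
Condition (M) holds. The nonzero entries of $A_r$ form $h$ constant blocks on
disjoint rows and columns, so $h(A_r)=\rank A_r=h$.

Replace the $nM$ measured entries by independent uniform signs. The resulting
input can be generated without knowing $x_0$. Its law differs from the original
one by at most $nM\varepsilon/2=1/8$ in total variation. Under the new law, the
probability that some block lacks one of the $2^k$ sign patterns among its rows is
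at most $h2^ke^{-(k+h+3)}<1/8$. So, with probability at least $1/4$, all patterns
occur and the algorithm outputs a point $x\in\X$.

In that case choose, for each block $B$, a row $a$ with
$\langle a,x_B\rangle=-\|x_B\|_1$. Theorem~\ref{TOP} gives
\[
\|x_B\|_1+\varepsilon k\leqslant(1+\varepsilon)\|x_B\|_1,
\]
that is, $\|x_B\|_1\geqslant k$. Together with $|x_j|\leqslant1$, this forces
$x\in\{\pm1\}^n$. The clause rows show that $x$ satisfies the formula.

The input size and the time to generate it are $2^k\ell^{O(1)}$, which is at most
$2^{4\ell/h}$ for large $\ell$. A constant number of repetitions thus decides 3SAT
in time $O(2^{4c_1\ell})$. For $c_1=c/5$ this contradicts rETH. \qed
\end{proof}

The second theorem shows that large $H$-rank alone causes hardness, even for
uniform errors. For a matrix $R\geqslant0$, let $\mathcal U(R)$ be the following
class of distributions. The exact rational system is arbitrary and not random,
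$A_r=R$ and $b_r=0$. The errors are $\Delta_{ij}=r_{ij}\xi_{ij}$, where all
$\xi_{ij}$ are independent and uniform on $\Gamma_G(1)$ for some $G$. The grid
keeps the data rational.

\begin{theorem}\label{every}
Let $R_1,R_2,\dots$ be nonnegative rational matrices, each with at least twice as
many rows as columns. Suppose that $R_k$, together with an $H$-submatrix of order
$k$, can be constructed in time $t(k)$.
\begin{enumerate}
\item If $t(k)=k^{O(1)}$, then no polynomial-time algorithm solves all the classes
$\mathcal U(R_k)$, unless $\mathrm{NP}=\mathrm{RP}$.
\item If $t(k)=2^{o(k)}$, then no algorithm solves them in time
$2^{o(k)}I^{O(1)}$, unless rETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a NAE-3SAT formula with $\ell$ clauses and a positive integer $\tau$, to be
chosen later. Apply Lemma~\ref{gadget} with $T=5\tau$, and put
\[
\eta=\frac{\gamma}{120\tau^3},\qquad
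k=\lceil8K/\eta\rceil=O(\ell\tau^7),\qquad G=\tau\,(2T)! .
\]

\emph{Normalization.} Let $R_k$ have size $m\times n$. Apply Lemma~\ref{extract},
with $p_j=L=1$, to its scaled $H$-submatrix. This gives $2K$ rows and columns
satisfying \eqref{etadom}; index them by $(a,t)$ with $a\leqslant K$ and
$t\in\{1,2\}$. Scale these rows so that their dominant entries equal $1$. Then
scale all the other columns down, until the nondominant entries of each of these
rows sum to at most $2\eta$. Call the resulting matrix $R$.

Positive row and column scalings preserve the variables $\xi_{ij}$ and only
rescale the solution set. It is therefore enough to construct inputs with radius
matrix $R$.

Name the unknowns of the selected columns $z_{a,t}$. Since
$n\geqslant k\geqslant3K+D$, we may name $D$ other unknowns $y$ and $K$ more
$w_1,\dots,w_K$. Name the remaining unknowns $e_j$. Put
$\Lambda=2\|R\|_\infty(\tau^2+5)/\eta$, where $\|R\|_\infty$ is the largest row
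sum.

\emph{The exact system.} Suppose that the formula is satisfiable, and put
$\rho_a=f_a(y^*)/(\tau g_a(y^*))$. Then $\rho_a\in\Gamma_G(1)$ and
$|\rho_a|\leqslant1/\tau$. Choose the $\alpha_a$ independently and uniformly from
$\Gamma_G(\tau^2)$, and let $\beta_a=\rho_a-\alpha_a$. In rows $(a,1)$ and $(a,2)$
place the equations
\begin{equation}\label{pairrows}
w_a-\alpha_az_{a,1}=0,\qquad f_a(y)/\tau-w_a-\beta_az_{a,2}=0 .
\end{equation}
In $n-K-D$ other rows place the equations
\begin{equation}\label{auxrows}
\Lambda\bigl(z_{a,t}-g_a(y)\bigr)=0,\qquad\Lambda e_j=0 .
\end{equation}
There are enough rows, since $m\geqslant2n$. Fill the remaining rows with $0=0$.
This system has the solution $y=y^*$, $z_{a,t}=g_a(y^*)$,
$w_a=\alpha_ag_a(y^*)$, $e=0$.

For each choice of the $\alpha_a$, the measured system has a distribution in
$\mathcal U(R)$. So the algorithm also succeeds with probability at least $1/2$ on
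the mixture.

\emph{Imitating the measurements.} Only the $2K$ dominant positions depend on
$y^*$. Write their measured values as $-\tilde\alpha_a$ and $-\tilde\beta_a$. The
pairs $(\tilde\alpha_a,\tilde\beta_a)$ are independent of each other and of the
other entries. The $a$th pair has the law $P$ of Lemma~\ref{hide} with
$\rho=\rho_a$.

The reduction draws these pairs from $Q$ instead, and generates all other entries
with their true laws. This does not require $y^*$. The second moment of the
likelihood ratio is at most
$\exp(13K\tau^{-3/2})\leqslant\exp(390\ell/\sqrt\tau)$. By the Cauchy--Schwarz
inequality, the algorithm solves the imitated system with probability at least
\begin{equation}\label{succ}
\tfrac14\exp(-390\ell/\sqrt\tau).
\end{equation}

\emph{Decoding.} Let $x=(z,y,w,e)$ solve an imitated system. Put
$M=\max\{1,\|x\|_\infty\}$ and $\mu=\max\{1,\|y\|_\infty\}$, and write $f_a,g_a$
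for the values at $y$.

In each row of \eqref{auxrows}, the errors and the radii each contribute at most
$\|R\|_\infty M$. Theorem~\ref{TOP} gives
\[
|z_{a,t}-g_a|\leqslant\frac{\eta M}{\tau^2+5},\qquad
|e_j|\leqslant\frac{\eta M}{\tau^2+5}.
\]
In each row of \eqref{pairrows}, the nondominant errors and radii each contribute
at most $2\eta M$. Hence
\begin{align*}
|w_a-\tilde\alpha_az_{a,1}|&\leqslant|z_{a,1}|+4\eta M,\\
|f_a/\tau-w_a-\tilde\beta_az_{a,2}|&\leqslant|z_{a,2}|+4\eta M .
\end{align*}
Since $|\tilde\alpha_a|\leqslant\tau^2+1$ and $|\tilde\beta_a|\leqslant\tau^2+4$,
we can replace $z_{a,t}$ by $g_a$ at a cost of $\eta M$:
\begin{equation}\label{two}
|w_a-\tilde\alpha_ag_a|\leqslant|g_a|+5\eta M,\qquad
|f_a/\tau-w_a-\tilde\beta_ag_a|\leqslant|g_a|+5\eta M .
\end{equation}

The first inequality and $|g_a|\leqslant2\mu$ give
$|w_a|\leqslant6\tau^2\mu+5\eta M$. The other coordinates satisfy the same bound,
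so $M\leqslant12\tau^2\mu$. Now add the inequalities \eqref{two} and use
$|\tilde\alpha_a+\tilde\beta_a|\leqslant3$:
\[
|f_a|\leqslant5\tau|g_a|+10\tau\eta M\leqslant T|g_a|+\gamma\mu .
\]
By Lemma~\ref{gadget}, the signs of $y$ give a satisfying assignment.

\emph{Choice of $\tau$.} For statement 1 take $\tau=\ell^2$. Then $k$, $\log G$ and
the whole reduction are polynomial in $\ell$, and \eqref{succ} is a positive
constant. This puts NAE-3SAT in RP.

For statement 2 take $\tau$ constant. Then $k=O(\ell)$ and one trial takes time
$2^{o(\ell)}$. By \eqref{succ}, repeated trials decide the formula in time
$2^{o(\ell)}\exp(390\ell/\sqrt\tau)$. For large $\tau$ this contradicts rETH. \qed
\end{proof}

\section{Numerical example}

A small example shows why the least squares signs cannot be relied on in
general. Let $n=1$, $x_0=1$, $b_r=0$ and
\[
A_0=b_0=b_c=\begin{pmatrix}0.2\\0.2\\0.2\end{pmatrix},\qquad
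A_c=\begin{pmatrix}1.1\\-0.7\\-0.6\end{pmatrix},\qquad
A_r=\begin{pmatrix}1\\1\\1\end{pmatrix}.
\]
The least squares solution is $-0.04/2.06<0$. The corresponding polyhedron
$\X_{-1}$ is empty, although $\X=\X_{+1}=[2/3,\,2]$ lies in one orthant.

Now let $n=100$ and $m=1000$, with equal positive radii in $A_r$ and independent
uniform errors. There are $2^{100}\approx1.3\cdot10^{30}$ orthants. By part 3 of
Theorem~\ref{main}, $80\,000$ random polyhedra cover $x_0$ with probability at
least $0.95$, whatever $A_0$ and $x_0$ are.

For $x_0\in\{\pm1\}^{100}$ the mechanism can be seen directly. A uniform variable
$\xi$ on $[-1,1]$ satisfies $\EE e^{t\xi}\leqslant e^{t^2/6}$. Hence
\[
\PP\Bigl(\max_i\Bigl|\sum_j\xi_{ij}\Bigr|>28\Bigr)
\leqslant2000\,e^{-11.76}<0.016 .
\]
Outside this event, \eqref{suff} shows that $x_0\in\X_s$ whenever $s$ agrees with
$x_0$ in at least $64$ of the $100$ positions. A random $s$ does so with
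probability greater than $0.0033$. Thus $1100$ polyhedra already cover $x_0$ with
probability greater than $1-0.016-e^{-3.63}>0.95$.

\section{Conclusion}

For radii of bounded $H$-rank and independent centered errors in the regressors,
the NP-hardness of ISLAE does not obstruct the construction of linear models.
Solutions, bounds on the coefficients and their significant signs are all
obtained in polynomial time, however many orthants the solution set meets.

The guarantee is probabilistic. Every point of $\C$ is a solution of the ISLAE,
but $\C$ may miss $x_0$ with probability $\delta$, and it need not be all of $\X$.
Arbitrary systematic errors in $A$ are not covered, since allowing them restores
the worst-case problem.

Two questions remain. The constant $16$ in \eqref{N} has not been optimized, and
we do not know its best value. Also, Theorem~\ref{exponent} uses two-point errors
in $A$ and noncentered errors in $b$. For uniform errors our bounds leave a gap
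between $2^{\Omega(h)}$ and $m^{O(h)}$, so an algorithm with running time
$2^{O(h)}I^{O(1)}$ is not excluded in that case.

\end{document}
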